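\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,microtype}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cb}{c_{\mathrm{bin}}}
\title{Budgeted Proper Loss Design with Many Outcomes:\\ A Reduction to Binary Envelopes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A forecast over $d$ outcomes may serve $K$ users, each of whom compares a different statistic with an uncertain threshold. We ask for the smallest multiplier from surrogate regret to decision regret that one proper loss of fixed mass can guarantee to all of them. With two outcomes, the answer is the integral of the upper envelope of the threshold densities. We prove that this binary formula also determines the multiclass answer. Its largest value over line segments of the probability simplex equals the optimal multiplier, up to a factor polylogarithmic in $d$, $K$, and a bound on the densities. The theorem covers every family of events, and every family of statistics with a common best and worst outcome. The binary method of design, however, does not extend: on an ordinal example, every mixture of threshold losses is worse than the optimum by a factor $\Omega(d/\log^6d)$. We also show that a logarithmic factor in the reduction is necessary, and that the reduction fails polynomially for unrestricted statistics. The near-optimal loss is defined by a dynamic program, and no efficient algorithm for it is claimed.
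\end{abstract}

\section{Introduction}
Consider a model that predicts one of many diagnoses, or the month in which a component will fail. One user acts when a group of diagnoses is probable enough. Another acts when the expected remaining lifetime is long enough. Their thresholds depend on costs that are only partly known when the model is trained. How good a guarantee can one training loss give to all of these users?

Sharma \cite{sharma} answers this question for two outcomes. A binary proper loss is described by a weight on thresholds, and a loss protects a user when its weight dominates that user's threshold density. The cheapest common weight is the pointwise maximum of the densities. The cost of sharing a loss is thus the integral of this envelope, which can be far smaller than the number of users.

Both steps of the argument are special to two outcomes. Multiclass proper losses have no comparable weight representation \cite{vernet}. The weight is replaced by the Hessian of a convex function. Matrices have no pointwise maximum, and a field of matrices that dominates the users' Hessians is usually not a Hessian. Curvature placed in one region of the simplex can therefore force curvature elsewhere.

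One lower bound survives. Restricting the forecasts to a line segment gives a binary problem, and a multiclass loss must pay for the envelope of that problem. Let $\cb$ be the largest such envelope integral, and let $c_*$ be the optimal multiclass multiplier at unit mass. The principal result, Theorem~\ref{thm:main}, is that this lower bound is nearly attained:
\[
 \cb\ \leq\ c_*\ \leq\ O\bigl(\log^6(dKF_{\max})\bigr)\,\cb ,
\]
where $F_{\max}$ bounds the threshold densities and the constant is absolute. The inequality holds family by family. It applies to arbitrary events, and to arbitrary real statistics that share a best and a worst outcome.

One might expect the corresponding loss to be a sum of binary losses. Theorem~\ref{thm:mixtures} shows that it cannot be in general: such sums can lose a factor almost linear in $d$, whichever statistics and weights are used. Binary problems determine the value of the design problem, but attaining that value requires losses outside the class used for threshold tailoring.

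\section{Setting and relation to existing work}
Let $Y$ take $d\geq2$ values. Write $\Delta$ for the probability simplex and $e_y$ for its vertices. User $k\in\{1,\ldots,K\}$ has a statistic $\phi_k\in[0,1]^d$ and a bounded Borel threshold density $f_k$ on $(0,1)$, extended by zero to $\R$. Acting at threshold $t$ costs $t-\phi_k(Y)$, and not acting costs zero. Given a forecast $q\in\Delta$, the user acts when $\phi_k\cdot q\geq t$. If $Y\sim p$ and the threshold is drawn independently, the decision regret is
\begin{equation}\label{eq:decision}
 D_k(p,q)=\int_{\min(\phi_k\cdot p,\,\phi_k\cdot q)}^{\max(\phi_k\cdot p,\,\phi_k\cdot q)}|t-\phi_k\cdot p|\,f_k(t)\,dt .
\end{equation}
This is the Bregman divergence of the convex function $G_k(x)=\int(\phi_k\cdot x-t)_+f_k(t)\,dt$ on $\R^d$.

We consider two kinds of family. In an \emph{event family}, each $\phi_k$ is the indicator of a nonempty proper subset of the outcomes. In an \emph{anchored family}, there are outcomes $a,b$ with $\phi_k(a)=0$ and $\phi_k(b)=1$ for all $k$. Nonconstant nondecreasing statistics of an ordinal outcome are anchored once their ranges are normalized. So are nonconstant monotone statistics of a set of labels.

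\paragraph{Mass and multiplier.}
A real-valued measurable loss $\ell(y,q)$ is proper if its regret $D_\ell(p,q)=\sum_yp_y\{\ell(y,q)-\ell(y,p)\}$ is nonnegative. Define its mass and its multiplier by
\begin{equation}
 \M(\ell)=\sup_{p,q\in\Delta}\{D_\ell(p,q)+D_\ell(q,p)\},\qquad
 C(\ell)=\inf\{c\geq0: D_k\leq cD_\ell\text{ for all }k\}.
\end{equation}
A binary loss with weight $w$ has mass $\int_0^1w$, so this is the budget of \cite{sharma}. Given features $X$ and the conditional law $\eta(X)$ of $Y$, let $\mathcal R_k(q)=\E D_k(\eta(X),q(X))$, and define $\mathcal R_\ell$ likewise. Then $C(\ell)$ is the smallest distribution-free constant in $\max_k\mathcal R_k\leq C(\ell)\mathcal R_\ell$. The value of the design problem is
\begin{equation}
 c_*=\inf\{\M(\ell):\ \ell\text{ proper},\ C(\ell)\leq1\}.
\end{equation}
By scaling, the best multiplier at mass $B$ is $c_*/B$.

A floor can be imposed afterwards. The multiple of the Brier loss with regret $\frac m4\|p-q\|_2^2$ has mass $m$. Among losses with at least this regret and mass at most $m+B$, the best multiplier therefore lies between $c_*/(m+B)$ and $c_*/B$. In particular, requiring strict properness does not change $c_*$.

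\paragraph{Binary subproblems.}
For $p,q\in\Delta$, put $p_s=p+s(q-p)$. Along this segment, user $k$ has weight $(\phi_k\cdot(q-p))^2f_k(\phi_k\cdot p_s)$ at $s$. Define
\begin{equation}\label{eq:cbin}
 F_{p,q}(s)=\max_k\,(\phi_k\cdot(q-p))^2f_k(\phi_k\cdot p_s),\qquad
 \cb=\sup_{p,q\in\Delta}\int_0^1F_{p,q}(s)\,ds .
\end{equation}
For a binary outcome with $\phi_k(y)=y$, this is $\int\max_kf_k$. Event families and anchored families have $\cb\geq1$, as a segment between two suitable vertices shows. Throughout, $\lesssim$ hides only absolute constants, and $|S|$ is the Lebesgue measure of a set $S\subset\R$.

\paragraph{Prior work and scope of the contribution.}
The threshold representation of binary losses and its use for tailoring are developed in \cite{schervish,buja}, and the budgeted problem is posed and solved for two outcomes in \cite{sharma}. Tan and Zhang \cite{tan} and Bao and Takatsu \cite{bao} derive multiclass regret bounds for a given proper loss. Standard arguments give
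\begin{equation}\label{eq:baseline}
 c_*\leq\min\{K,\ 4F_{\max}\log(1+d)\}.
\end{equation}
The first bound adds the users' own losses. The second is the Pinsker argument for the smoothed entropy with Hessian $\operatorname{diag}(1/(p_y+1/d))$; see \cite{painsky} for related domination results. Neither bound reflects how the users overlap, and both can exceed $c_*$ by a factor almost linear in $d$ (Section~\ref{sec:mixtures}).

Li, Hartline, Shan, and Wu \cite{li} optimize bounded scoring rules for a different objective, the incentive to acquire information. They show that averaging coordinatewise scores can lose a factor linear in the dimension. Theorem~\ref{thm:mixtures} is a separation of the same kind for regret multipliers, and it holds against mixtures over all hyperplanes.

Several tools are borrowed. Constructing a convex function from a supremum over martingales goes back to Pisier \cite{pisier} and Burkholder \cite{burkholder}, and it yields the near-optimal regularizers of \cite{srebro,gatmiry}. Those regularizers are strongly convex for one fixed norm, whereas the curvature required here varies with the forecast and can be arbitrarily rough. The second-moment method for projections is due to Kaufman \cite{kaufman} and Mattila \cite{mattila}. The use of $1$-stable projections for $\ell_1$ distances follows Indyk \cite{indyk}. The contribution here is the comparison of an arbitrary adaptive martingale with a single line segment.

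\section{The regret multiplier and two lower bounds}
A small multiplier need not give the best fitted model on a particular distribution \cite{sharma}. It does have a worst-case meaning for fitted models: multiplier times mass is, within a factor of two, their sensitivity to corrupted training data.

\begin{proposition}[Sensitivity of a fitted model]\label{prop:sensitivity}
Let $C(\ell)$ and $\M(\ell)$ be finite, and let $Q$ be the law of $(X,Y)$. Suppose $\widehat q$ minimizes the expected loss under $(1-\epsilon)Q+\epsilon Q'$ over a class containing $\eta$. Then
\[
 \max_k\mathcal R_k(\widehat q)\leq\frac{\epsilon}{1-\epsilon}\,C(\ell)\M(\ell).
\]
For each $0<c<C(\ell)\M(\ell)/2$ and all small $\epsilon$, some such problem has $\max_k\mathcal R_k(\widehat q)\geq c\epsilon$.
\end{proposition}
\begin{proof}
Put $\omega=\sup_{y,q}D_\ell(e_y,q)$. Each $\ell(y,\cdot)$ has oscillation at most $\omega$, and convexity of $D_\ell(\cdot,q)$ gives $\omega\leq\M(\ell)\leq2\omega$. Comparing $\widehat q$ with $\eta$ gives $(1-\epsilon)\mathcal R_\ell(\widehat q)\leq\epsilon\omega$, which proves the first claim.

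For the second, choose $k,p,q,y,q'$ with $D_k(p,q)D_\ell(e_y,q')>cD_\ell(p,q)$. Use three feature values. Under $Q$, the first has probability $\epsilon D_\ell(e_y,q')/D_\ell(p,q)$ and the second has the remaining probability. Let $Q'$ be concentrated on the third, with label $y$. In the class consisting of $\eta=(p,p,q')$ and $(q,p,e_y)$, the latter is the unique minimizer, and its regret for user $k$ exceeds $c\epsilon$.
\end{proof}

\begin{proposition}[Segments and martingales]\label{prop:lower}
Every family satisfies $\cb\leq c_*$. Moreover, let $P_0,P_1,\ldots$ be a martingale in $\Delta$, with $P_0$ fixed and each $P_i$ finitely valued, and let the user $k_i$ be determined by $P_0,\ldots,P_i$. Then
\begin{equation}\label{eq:sequential}
 \E\sum_iD_{k_i}(P_{i+1},P_i)\leq c_* .
\end{equation}
\end{proposition}
\begin{proof}
Let $C(\ell)\leq1$, fix $p,q$, and put $H(s)=-\sum_y(q_y-p_y)\ell(y,p_s)$. For $s<s'$,
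\[
 D_\ell(p_s,p_{s'})+D_\ell(p_{s'},p_s)=(s'-s)\{H(s')-H(s)\}.
\]
The corresponding sum for $D_k$ is $s'-s$ times the integral over $[s,s']$ of the weight of user $k$. Hence the increment of $H$ on any interval is at least the largest of these integrals. Summing over finer and finer partitions, and using Lebesgue differentiation and Fatou's lemma, gives
\begin{equation}\label{eq:increment}
 H(s')-H(s)\geq\int_s^{s'}F_{p,q}.
\end{equation}
Since $H(1)-H(0)\leq\M(\ell)$, the first claim follows. Next, $\E D_\ell(P_{i+1},P_i)$ is the expected decrease of the Bayes risk at step $i$. The first $n$ such terms sum to $\E D_\ell(P_n,P_0)\leq\M(\ell)$, which gives \eqref{eq:sequential}.
\end{proof}

\section{The multiclass envelope loss}
We construct a loss from the martingales in \eqref{eq:sequential}. They are allowed to move in the larger set $\Omega=\{x\in\R^d:\sum_yx_y=1,\ \|x\|_1\leq3\}$, which keeps the loss bounded at the boundary of $\Delta$.

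A \emph{plan} is a finite binary tree whose nodes are points of $\Omega$. Each internal node is a convex combination $x=\theta x'+(1-\theta)x''$ of its children, which are visited with probabilities $\theta$ and $1-\theta$. The node has a label $k\in\{0,1,\ldots,K\}$ and pays
\[
 \theta G_k(x')+(1-\theta)G_k(x'')-G_k(x),\qquad\text{where }G_0=0.
\]
A nonzero label is allowed only when both children lie in $\Delta$. Let $V(x)$ be the supremum of the expected total payoff over plans with root $x$, and let $\overline V=\sup_\Omega V$. Paying every user at every node can only increase the payoff, and that sum telescopes. Since $\Omega$ has $\ell_1$ diameter at most $6$,
\begin{equation}\label{eq:crude}
 0\leq V\leq\overline V\leq6\sum_k\int f_k .
\end{equation}
Joining two plans under a new root shows that $V$ is concave on $\Omega$ and that each $V+G_k$ is concave on $\Delta$. Every $q\in\Delta$ is in the relative interior of $\Omega$, so $V$ has a supergradient $\gamma(q)$ of least Euclidean norm. Define the \emph{multiclass envelope loss} by
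\begin{equation}\label{eq:loss}
 \boxed{\quad \ell_V(y,q)=V(q)+\gamma(q)\cdot(e_y-q).\quad}
\end{equation}

\begin{proposition}[Properness and domination]\label{prop:loss}
The loss $\ell_V$ is proper, $C(\ell_V)\leq1$, and $\M(\ell_V)\leq2\overline V$.
\end{proposition}
\begin{proof}
Its regret is $V(q)+\gamma(q)\cdot(p-q)-V(p)$. The function $s\mapsto(V+G_k)(q+s(p-q))$ is concave on $[0,1]$, with right derivative at zero at most $(\gamma(q)+\nabla G_k(q))\cdot(p-q)$. Comparing its values at $0$ and $1$ gives $D_{\ell_V}\geq D_k\geq0$. Since $2q-p\in\Omega$, we have $0\leq V(2q-p)\leq V(q)-\gamma(q)\cdot(p-q)$. The symmetrized regret $\gamma(q)\cdot(p-q)+\gamma(p)\cdot(q-p)$ is therefore at most $2\overline V$.
\end{proof}

Let $\tau_0\leq1/4$ be a power of two such that each threshold law has probability at most $1/K$ outside $[\tau_0,1-\tau_0]$, and set
\[
 L=\log(dK/\tau_0).
\]
One can always take $\tau_0\geq1/(8KF_{\max})$. If the thresholds lie in a fixed compact subinterval of $(0,1)$, then $L=O(\log(dK))$, however concentrated the densities are.

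\begin{theorem}[Reduction to binary envelopes]\label{thm:main}
For every anchored family,
\[
 \cb\leq c_*\leq\M(\ell_V)\lesssim L^5\,\cb .
\]
For every event family, the same holds with $L^6$ in place of $L^5$.
\end{theorem}

By Propositions~\ref{prop:lower} and~\ref{prop:loss}, it remains to bound $\overline V$. The difficulty is that a plan can change direction and seek out a new user at each step, while a segment cannot. We cut each path into windows and use its coordinatewise maximum on a window to define a distance between users. Nearby users must share the local time of one martingale, so a large payoff has to come from well-separated users or thresholds. A random segment then crosses those thresholds at mostly different places, which makes its envelope large. We begin with this last step.

\subsection{Separating thresholds on a random segment}

\begin{lemma}[Random shifts]\label{lem:shifts}
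Let $0<\tau\leq1/4$, and let $z\in(0,\infty)^d$ satisfy $\|z\|_1\leq14$. Let $\K$ be a set of users with $\phi_k\cdot z\leq13\tau$, and put $\rho_{jk}=\sum_yz_y|\phi_j(y)-\phi_k(y)|$. There is a random vector $q\in\R^d$, whose law depends only on $z$, with the following property. Suppose that finite measures $\nu_k$, $k\in\K$, are carried by Borel sets $S_k\subset[\tau,2\tau]$ and satisfy
\begin{equation}\label{eq:spread}
 \sum_{j\in\K:\ \rho_{jk}\leq r}\nu_j(I)\leq Ar
\end{equation}
for every $k\in\K$, every $r>0$, and every interval $I$ of length $r$. Then
\begin{equation}\label{eq:shifts}
 \sum_{k\in\K}\nu_k(\R)\leq C_1L^2A\;\E\Bigl[\1_{\G}\,\Bigl|[0,\tfrac12]\cap\bigcup_{k\in\K}(S_k-\phi_k\cdot q)\Bigr|\Bigr],
\end{equation}
where $\G=\{q\geq0,\ \|q\|_1\leq1/2\}$ and $C_1$ is absolute.
\end{lemma}
\begin{proof}
\emph{The random vector.} For $|\beta|\leq1$, let $\zeta_\beta$ have the $1$-stable law with characteristic function $\chi(u)=\exp(-|u|-\frac{2i}\pi\beta u\log|u|)$. We use the identity $\E e^{-\zeta_1}=1$ \cite[Proposition 1.2.12]{stable}. Uniformly in $\beta$ and $u\neq0$,
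\[
 |\chi'(u)|\lesssim(1+|\log|u||)e^{-|u|},\qquad |\chi''(u)|\lesssim|u|^{-1}e^{-|u|/2}.
\]
Fourier inversion shows that the density of $\zeta_\beta$ is bounded. For $|x|\geq2$, integrate by parts once, and once more on $|u|>1/|x|$. This bounds the density at $x$ by $O(x^{-2}\log|x|)$. It is thus $O((1+|x|)^{-3/2})$ for all $x$, uniformly in $\beta$.

Take independent copies $\xi_y$ of $\zeta_1$, and put
\[
 q_y=\lambda z_y\{\xi_y+\log(8d)\},\qquad \lambda^{-1}=C_0\log(8d).
\]
Markov's inequality and a union bound give $\Pr(q\geq0)\geq7/8$. Let $v\in\R^d$ have $\rho=\sum_yz_y|v_y|>0$, and put $\alpha_y=z_yv_y/\rho$. Multiplying characteristic functions shows that $v\cdot q$ has the law of $\lambda\rho(\zeta_\beta+x_0)$, where
\[
 \beta=\sum_y\alpha_y,\qquad x_0=\beta\log(8d)-\frac2\pi\sum_y\alpha_y\log|\alpha_y|,\qquad |x_0|\leq2\log(8d).
\]
For a large absolute $C_0$, it follows that $\Pr(|v\cdot q|>\rho/28)\leq1/8$, and that the density of $v\cdot q$ at $x$ is
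\begin{equation}\label{eq:density}
 \lesssim\frac1{\lambda\rho}\Bigl(1+\frac{|x|}\rho\Bigr)^{-3/2}.
\end{equation}
Taking $v=(1,\ldots,1)$ and $v=\phi_k$ gives
\begin{equation}\label{eq:good}
 \Pr(\G\cap\{0\leq\phi_k\cdot q\leq\tau\})\geq1/2\qquad(k\in\K).
\end{equation}

\emph{The second moment.} By \eqref{eq:spread}, each $\nu_k$ has a density $n_k$, which we take to vanish outside $S_k$, and $\sum_{j:\rho_{jk}=0}n_j\leq A$ almost everywhere. Write $\|\nu\|=\sum_k\nu_k(\R)$ and $n(s)=\sum_kn_k(s+\phi_k\cdot q)$. Then $\E\int n^2=\sum_{j,k}I_{jk}$, where
\[
 I_{jk}=I_{kj}=\int n_k(t)\,\E\, n_j\bigl(t+(\phi_j-\phi_k)\cdot q\bigr)\,dt .
\]
Pairs with $\rho_{jk}=0$ contribute at most $A\|\nu\|$. For fixed $k$ and $r$, use \eqref{eq:density}, cut the line into intervals of length $r$ starting from $t$, and apply \eqref{eq:spread} to each. This gives
\begin{equation}\label{eq:shell}
 \sum_{j:\ r/2<\rho_{jk}\leq r}I_{jk}\lesssim\nu_k(\R)\,\frac1{\lambda r}\sum_{i\in\mathbb Z}(1+|i|)^{-3/2}Ar\lesssim\frac A\lambda\,\nu_k(\R).
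\end{equation}

Only a few scales are needed for each user. Let $B_k(r)$ be the number of $j\in\K$ with $\rho_{jk}\leq r$. Call $r\in2^{\mathbb Z}$ a growth scale for $k$ if $B_k(2r)\geq2B_k(r/4)$. Each $k$ has at most $3\log_2K$ growth scales. If $r/2<\rho_{jk}\leq r$, then the balls of radius $r/4$ about $j$ and $k$ are disjoint, and both lie within distance $2r$ of either center. Thus $r$ is a growth scale for the center whose ball has fewer members, and for both centers in a tie. By the symmetry of $I_{jk}$, it suffices to sum \eqref{eq:shell} over growth scales and multiply by two. Hence $\E\int n^2\lesssim L^2A\|\nu\|$.

By \eqref{eq:good}, $\E[\1_\G\int_0^{1/2}n]\geq\|\nu\|/2$. The function $n$ vanishes outside the union in \eqref{eq:shifts}. By Cauchy--Schwarz, $\|\nu\|^2/4$ is at most $\E\int n^2$ times the expectation in \eqref{eq:shifts}. The lemma follows.
\end{proof}

Suppose in addition that $\phi_k(a)=0$ and $\phi_k(b)=1$ for all $k\in\K$. On $\G$, the points $q+se_b+(1-\|q\|_1-s)e_a$, $0\leq s\leq1/2$, form a segment in $\Delta$. Along it, statistic $k$ has mean $s+\phi_k\cdot q$. Rescaling its parameter in \eqref{eq:cbin} gives
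\begin{equation}\label{eq:segment}
 \int_0^{1/2}\max_{k\in\K}f_k(s+\phi_k\cdot q)\,ds\leq2\cb\qquad\text{on }\G .
\end{equation}

\subsection{Cutting a plan into windows}
The payoff of a plan is additive in $(f_1,\ldots,f_K)$, and the definition of $V$ does not require these functions to integrate to one. By \eqref{eq:crude}, their parts outside $[\tau_0,1-\tau_0]$ contribute at most $6\leq6\cb$ to $\overline V$. The rest of the interval splits into $O(L)$ bands $[\tau,2\tau]$ and $[1-2\tau,1-\tau]$, with $\tau\in[\tau_0,1/4]$ a power of two. Replacing $(\phi_k,t)$ by $(1-\phi_k,1-t)$ preserves payoffs, $\cb$, and both kinds of family.

We may therefore restrict every $f_k$ to one band $[\tau,2\tau]$, keeping the original values of $L$ and $\cb$; inequality \eqref{eq:segment} remains true. It suffices to prove, for the restricted functions, that
\begin{equation}\label{eq:target}
 \overline V\lesssim L^4\cb\quad\text{(anchored families)},\qquad
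 \overline V\lesssim L^5\cb\quad\text{(event families)}.
\end{equation}

\paragraph{A continuous path.}
Fix a plan. Realize each split by Brownian motion on the segment between the two children, stopped at an endpoint. This gives a continuous martingale $dP_s=u_s\,dW_s$ in $\Omega$, with $W$ a scalar Brownian motion, which is constant after an almost surely finite time. Let $\kappa_s$ be the current label, and let $X^k_s=\phi_k\cdot P_s$. By the It\^o--Tanaka formula, the expected payoff is $\frac12\E\int_0^\infty g_s\,ds$, where
\[
 g_s=f_{\kappa_s}(X_s^{\kappa_s})\,(\phi_{\kappa_s}\cdot u_s)^2,
\]
and $g_s=0$ when the label is zero or the plan has ended. Whenever $g_s>0$, we have $P_s\in\Delta$ and $X_s^{\kappa_s}\in[\tau,2\tau]$.

Put $\widetilde P_{s,y}=|P_{s,y}|+\tau/d$ and $\iota_s=\sum_yu_{s,y}^2/\widetilde P_{s,y}$. The even function vanishing at zero with second derivative $1/(|x|+\tau/d)$ lies between $0$ and $|x|\log(1+d|x|/\tau)$. Applying It\^o's formula to it in each coordinate gives
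\begin{equation}\label{eq:information}
 \E\int_0^\infty\iota_s\,ds\leq6\log(1+3d/\tau)\lesssim L .
\end{equation}

\paragraph{A clock.}
Set $Z_{0,y}=2\widetilde P_{0,y}$. Hold $Z_{s,y}$ constant until $\widetilde P_{s,y}$ has doubled or halved, then reset it to $2\widetilde P_{s,y}$, and repeat. Thus
\[
 \widetilde P_s\leq Z_s\leq4\widetilde P_s,\qquad \|Z_s\|_1\leq13 .
\]
Let $\Gamma_s$ be the sum of the absolute jumps of all coordinates of $Z$ during $[0,s]$.

Consider a holding period of coordinate $y$ that starts with $\widetilde P_{s,y}=\alpha$, and let $\delta$ be the increment of $P_{s,y}$ over the period. If the period ends in a reset, then $|\delta|\geq\alpha/2$ and the jump is at most $2\alpha\leq8\delta^2/\alpha$. During the period, $\widetilde P_{s,y}\leq2\alpha$. By the It\^o isometry, the expected jump is therefore at most $16$ times the expected integral of $u_{s,y}^2/\widetilde P_{s,y}$ over the period. Summing and using \eqref{eq:information} gives $\E\Gamma_\infty\lesssim L$. Choose a positive integer $N\lesssim L$ with $\Pr(\Gamma_\infty\geq N)\leq1/4$.

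For $T\in\{\tau,2\tau,4\tau,\ldots,1\}$, the \emph{windows of width $T$} are the $N/T$ time intervals
\[
 J=\{s:\ iT\leq\Gamma_s<(i+1)T\},\qquad 0\leq i<N/T .
\]
Each starts at the stopping time $\inf\{s:\Gamma_s\geq iT\}$, and may be empty. For nonempty $J$, define coordinatewise $z^J=\sup_JZ$ and $o^J=\sup_JZ-\inf_JZ$. Then $\|o^J\|_1\leq T$ and $\|z^J\|_1\leq14$. If $s\in J$, $g_s>0$, and $k=\kappa_s$, then $\phi_k\cdot Z_s\leq4(X^k_s+\tau)\leq12\tau$, so
\begin{equation}\label{eq:small}
 \phi_k\cdot z^J\leq12\tau+\phi_k\cdot o^J .
\end{equation}

\paragraph{Local times.}
A continuous martingale $X$ has jointly continuous local times $l_s^t$, which are the densities of its occupation measure with respect to $d\langle X\rangle$. The Barlow--Yor inequality \cite{barlow,davis} states that $\E\sup_tl_\infty^t\lesssim\E\langle X\rangle_\infty^{1/2}$.

For each window $J$ and user $k$, run $X^k$ from the start of $J$ until $|X^k|\geq14\tau$. Let $\Lambda_s^{J,k}$ be the supremum over levels of the local time of this stopped martingale up to time $s$. This process is continuous. Its increase after any stopping time is at most the maximal local time of the remaining path, which has conditional expectation $O(\tau)$ by the Barlow--Yor inequality. Repeated use of Markov's inequality gives $\Pr(\Lambda_\infty^{J,k}\geq iC'\tau)\leq2^{-i}$ for integers $i\geq1$ and an absolute $C'$. There are at most $2NK/\tau$ pairs $(J,k)$. Hence, for an absolute $C_2$, the stopping time
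\[
 \sigma=\inf\{s:\ \Gamma_s\geq N\ \text{ or }\ \Lambda_s^{J,k}\geq C_2L\tau\text{ for some }J,k\}
\]
satisfies $\Pr(\sigma<\infty)\leq1/2$.

Conditionally on the past at $\sigma$, the remaining path realizes a plan with root $P_\sigma$. Its expected payoff is at most $\overline V$. The expected payoff of the original plan is thus at most
\begin{equation}\label{eq:restart}
 \frac12\,\E\int_0^\sigma g_s\,ds+\frac12\,\overline V .
\end{equation}

\subsection{The payoff in one window}
Put $\Theta=5C_1L^2\cb$, and call a time $s<\sigma$ \emph{heavy} if $g_s>8\Theta\iota_s$. By \eqref{eq:information}, the other times contribute $O(L^3\cb)$ to \eqref{eq:restart}. For a nonempty window $J$ and outcomes $a,b$, let
\[
 \K(J,a,b)=\{k:\ \phi_k(a)=0,\ \phi_k(b)=1,\ \phi_k\cdot z^J\leq13\tau\}.
\]
Let $R(J,a,b)$ be the integral of $g_s$ over the heavy times in $J$ whose label belongs to this set.

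\begin{lemma}[Payoff of a window]\label{lem:window}
Almost surely, $R(J,a,b)\lesssim\tau L^3\cb$ for all $J,a,b$.
\end{lemma}
\begin{proof}
Fix the path, and apply Lemma~\ref{lem:shifts} with $z=z^J$ and $\K=\K(J,a,b)$. Expectations in this proof concern only the auxiliary vector $q$. For $h\in2^{\mathbb Z}$, put $S_k^h=\{t:h<f_k(t)\leq2h\}$, and let $U_h$ be the expectation in \eqref{eq:shifts} for these sets. The powers of two below a positive number sum to at most twice that number. Thus \eqref{eq:segment} gives
\begin{equation}\label{eq:levels}
 \sum_hhU_h\leq4\cb .
\end{equation}

Fix $h$. For $k\in\K$, define
\[
 \nu_k(I)=\int_J\1\{s\text{ heavy},\ \kappa_s=k,\ X_s^k\in I\cap S_k^h\}\,(\phi_k\cdot u_s)^2\,ds,
\]
and let $m_h=\sum_k\nu_k(\R)$. We first verify \eqref{eq:spread} for $r\leq\Theta/h$, with $A=12C_2L\tau$. Suppose $\rho_{jk}\leq r$ and time $s$ contributes to $\nu_j(I)$. Since $s$ is heavy and $f_j(X_s^j)\leq2h$, we have $(\phi_j\cdot u_s)^2>4(\Theta/h)\iota_s$. Cauchy--Schwarz, $|\phi_j-\phi_k|\leq1$, and $\widetilde P_s\leq z$ give
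\[
 \bigl((\phi_j-\phi_k)\cdot u_s\bigr)^2\leq\rho_{jk}\,\iota_s\leq\tfrac14(\phi_j\cdot u_s)^2 .
\]
Hence $(\phi_j\cdot u_s)^2\leq4(\phi_k\cdot u_s)^2$. Also $|X_s^j-X_s^k|\leq\rho_{jk}\leq r$, so $X_s^k$ lies in the interval $I'$ of length $3r$ concentric with $I$. Different users contribute at different times. Therefore
\[
 \sum_{j:\ \rho_{jk}\leq r}\nu_j(I)\leq4\int_{J\cap[0,\sigma)}\1\{X_s^k\in I'\}\,d\langle X^k\rangle_s\leq4\cdot3r\cdot C_2L\tau=Ar .
\]
The local-time bound applies because $|X^k_s|\leq\phi_k\cdot z\leq13\tau$ throughout $J$.

Multiply all the $\nu_k$ by a common factor at most one so that their total mass is $m'=\min\{m_h,A\Theta/h\}$. Now \eqref{eq:spread} also holds for $r>\Theta/h$. Lemma~\ref{lem:shifts} and \eqref{eq:levels} give
\[
 m'\leq C_1L^2AU_h\leq4C_1L^2A\cb/h<A\Theta/h .
\]
So $m'=m_h$, and $m_h\leq C_1L^2AU_h$. Summing over levels yields $R(J,a,b)\leq\sum_h2hm_h\leq8C_1L^2A\cb$.
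\end{proof}

\subsection{Summing the windows}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose first that the family is anchored at $a,b$. A heavy time lies in a window $J$ of width $\tau$. Since $\|o^J\|_1\leq\tau$, its label belongs to $\K(J,a,b)$ by \eqref{eq:small}. There are $N/\tau$ such windows. By Lemma~\ref{lem:window}, the integral of $g_s$ over heavy times is $O(L^4\cb)$.

For an event family, we average over the possible pairs $a,b$. If a nonempty window $J$ has width $T<1$, let $J^+$ be the window of width $2T$ containing it, and put $w^J=o^{J^+}$. If $T=1$, put $w^J=z^J$. In both cases $\|w^J\|_1\leq14T$.

Let $s$ be heavy with label $k$. Among the windows containing $s$, choose the one of least width with $\phi_k\cdot w^J\geq\tau$. Such a window exists, since at width one $\phi_k\cdot z^J\geq X_s^k\geq\tau$. It satisfies $\phi_k\cdot o^J\leq\tau$: this is automatic at width $\tau$, and follows from minimality at larger widths. By \eqref{eq:small}, $k\in\K(J,a,b)$ for every $a$ outside the $k$th event and every $b$ inside it. Moreover, $(1-\phi_k)\cdot z^J\geq1-X_s^k\geq1/2$. Hence
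\[
 \sum_{a,b:\ k\in\K(J,a,b)}z_a^Jw_b^J=\bigl((1-\phi_k)\cdot z^J\bigr)(\phi_k\cdot w^J)\geq\frac\tau2 .
\]
The integral of $g_s$ over heavy times is therefore at most
\[
 \frac2\tau\sum_J\sum_{a,b}z_a^Jw_b^J\,R(J,a,b)\lesssim\sum_T\frac NT\cdot T\cdot L^3\cb\lesssim L^5\cb ,
\]
because there are $O(L)$ widths.

Insert these bounds into \eqref{eq:restart}, and take the supremum over plans and roots. Since $\overline V$ is finite, the term $\overline V/2$ can be subtracted. This proves \eqref{eq:target}. Summing over the bands and applying Propositions~\ref{prop:lower} and~\ref{prop:loss} completes the proof.
\end{proof}

\section{Threshold weights do not suffice}\label{sec:mixtures}
Call a loss a \emph{threshold mixture} if, up to a function of $y$ alone,
\begin{equation}
 \ell(y,q)=-\int\psi_y\,\1\{\psi\cdot q\geq0\}\,\mu(d\psi)
\end{equation}
for a nonnegative measure $\mu$ on $\R^d$ with $\int\|\psi\|_1\,d\mu<\infty$. Taking $\psi=\phi-t$ gives the threshold loss for a statistic $\phi$. The class thus contains every finite sum of binary losses with integrable weights applied to linear statistics, whether or not a user has those statistics. It includes the Brier loss, weighted one-versus-all and ranked probability scores, and both losses behind \eqref{eq:baseline}.

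\begin{theorem}[Separation from threshold mixtures]\label{thm:mixtures}
For every $d\geq4$, there is an anchored family of $(d-2)^2$ increasing statistics, with thresholds in $[1/4,3/4]$, such that $c_*\lesssim d\log^5d$. Every threshold mixture with $C(\ell)\leq1$ for this family has $\M(\ell)\gtrsim d^2/\log d$.
\end{theorem}
\begin{proof}
Put $n=d-2$, $\delta=1/(8n^2)$, and $t_i=1/2+i/(16n)$. The outcomes are $0,\ldots,n+1$. For $1\leq i,j\leq n$, user $(i,j)$ has
\[
 \phi_{ij}(y)=\frac y{n+1}+j\delta\,\1\{y=i\},\qquad f_{ij}=\delta^{-1}\1_{[t_i,\,t_i+\delta]} .
\]
These statistics are increasing and anchored at $0$ and $n+1$. Write $x(p)=\sum_yyp_y/(n+1)$.

\emph{The unrestricted optimum.} On the segment from $p$ to $q$, a user $(i,j)$ has nonzero weight only where $x\in[t_i-n\delta(p_i+q_i),\,t_i+\delta]$. These $n$ intervals have total length at most $3n\delta$. Put $v=|x(q)-x(p)|\leq1$. The envelope is at most $(v+n\delta)^2/\delta$. If $v\geq n\delta$, its integral is at most $(4v^2/\delta)(3n\delta/v)\leq12n$. Otherwise its integral is at most $4n^2\delta=1/2$. Thus $\cb\leq12n$, and Theorem~\ref{thm:main} gives the bound on $c_*$.

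\emph{Threshold mixtures.} For $1\leq i\leq n$ and $\theta\in[0,1/4]$, consider the forecasts that give probability $\theta$ to outcome $i$ and divide the rest between $0$ and $n+1$. They contain a segment parametrized by $x\in[1/4,3/4]$. For a vector $\psi$, put $\beta=\psi_{n+1}-\psi_0$. Vectors with $\beta=0$ contribute no regret along these segments and can be discarded. For the others,
\[
 \psi\cdot p=\beta(x-a-b_i\theta),
\]
where $a=-\psi_0/\beta$ and $b_i$ depends only on $\psi$ and $i$. Such a vector contributes a jump of size $|\beta|$, at $x=a+b_i\theta$, to the function $x\mapsto\ell(0,p)-\ell(n+1,p)$.

Let $I=(1/4,3/4)$ and $I_i=[t_i-n\delta/8,\,t_i]\subset[1/2,9/16]$. If $\theta\geq1/8$, the intervals $[t_i-j\delta\theta,\,t_i-j\delta\theta+\delta]$, $1\leq j\leq n$, cover $I_i$. Inequality \eqref{eq:increment} and the definition of mass, written in the parameter $x$, give
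\begin{align}
 \int|\beta|\,\1\{a+b_i\theta\in I_i\}\,d\mu&\geq n/8 &&(1/8\leq\theta\leq1/4),\label{eq:need}\\
 \int|\beta|\,\1\{a+b_i\theta\in I\}\,d\mu&\leq2\M(\ell) &&(0\leq\theta\leq1/4).\label{eq:have}
\end{align}

Let $\theta$ be uniform on $[1/8,1/4]$. We claim that, for each $\psi$,
\begin{equation}\label{eq:hits}
 \sum_i\Pr(a+b_i\theta\in I_i)\lesssim\1\{a\in I\}\log d+\frac1n\sum_i\Pr(a+b_i\theta\in I).
\end{equation}
If the $i$th probability on the left is positive, then $a+b_i\theta$ is uniform on an interval that meets $I_i$ and has length $|b_i|/8\geq\operatorname{dist}(a,I_i)/2$. The probability is therefore at most $\min\{1,2|I_i|/\operatorname{dist}(a,I_i)\}$. The intervals $I_i$ have length $1/(64n)$ and spacing $1/(16n)$, so these bounds sum to $O(\log d)$. This settles the case $a\in I$. If $a\notin I$, then $\operatorname{dist}(a,I_i)\geq3/16$, so the range of $a+b_i\theta$ meets $I$ in length at least $3/32$. The probability of $I_i$ is then at most $1/(6n)$ times that of $I$, which proves \eqref{eq:hits}.

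Integrate \eqref{eq:hits} against $|\beta|\,d\mu$. The left side is at least $n^2/8$ by \eqref{eq:need}. The right side is $O(\M(\ell)\log d)$ by \eqref{eq:have}, with $\theta=0$ for the first term.
\end{proof}

In this example, the $i$th group of users occupies a band whose width grows with $p_i$. No single segment can make many of these bands wide. A threshold loss, however, has the same weight along its entire hyperplane, so a mixture pays for nearly the full width of every band.

\section{Limits of the reduction}

\begin{proposition}[A logarithmic factor is necessary]\label{prop:log}
Let $d=2^n$. Take the events $\{Y\geq j\}$, $2\leq j\leq d$, on outcomes $1,\ldots,d$, with thresholds uniform on $[1/4,3/4]$. This anchored event family has $\cb\leq2$ and $c_*\geq\frac3{16}\log_2d$.
\end{proposition}
\begin{proof}
Every envelope in \eqref{eq:cbin} is at most $2$. Start from the uniform law and reveal $Y$ by binary search. Each of the $n$ steps moves the probability of one event from $1/2$ to $0$ or $1$, with regret $\int_{1/2}^{3/4}2(1-t)\,dt=3/16$. Apply \eqref{eq:sequential}.
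\end{proof}

\begin{proposition}[Unrestricted statistics]\label{prop:general}
For every integer $n\geq2$, there is a family with $d=4n^3$, $K=n^3$, and thresholds in $[1/4,3/4]$, such that $\cb\leq3$ and $c_*\geq n/48$.
\end{proposition}
\begin{proof}
The outcomes are triples $(\alpha,\beta,i)\in\{\pm1\}^2\times\{1,\ldots,n^3\}$. Put $\delta=n^{-4}$. User $j$ has
\[
 \phi_j=\tfrac12+\tfrac14\bigl(n^{-2}\alpha+\beta\,\1\{i=j\}\bigr)
\]
and a threshold uniform on $[1/2-\delta/4,\,1/2+\delta/4]$.

On the segment from $p$ to $q$, let $v_j$ be the change in the mean of $\beta\1\{i=j\}$, so that $\sum_j|v_j|\leq2$. Users with $|\phi_j\cdot(q-p)|\leq n^{-2}$ have an envelope of height at most $2$. Any other user has $|v_j|>2n^{-2}$, and the integral of that user's weight is at most $|\phi_j\cdot(q-p)|\leq|v_j|/2$. Hence $\cb\leq3$.

For integers $|S|\leq n^2$ and $|T_j|\leq n$, consider the law under which $i$ is uniform, $\alpha$ is independent of $(\beta,i)$, $\E\alpha=S/n^2$, and $\E[\beta\mid i=j]=T_j/n$. It is affine in each parameter separately, and $\phi_j$ has mean $1/2+\delta(S+T_j)/4$. Start all parameters at zero. If some $j$ has $S+T_j=0$ and $|T_j|<n$, add a fair random sign to $T_j$ for the least such $j$. Otherwise add a fair random sign to $S$. Stop when $|S|=n^2$. The resulting laws form a martingale, and each step of $T_j$ gives user $j$ regret $\delta/16$.

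Fix $j$, and follow the process until $|T_j|=n$ or $|S|=n^2$. Let $N_j$ count the steps of $T_j$. During this period, they are exactly the steps at which $S+T_j$ leaves zero. Both $T_j^2-N_j$ and $|S+T_j|-N_j$ are therefore martingales. If $\pi$ is the probability of ending with $|T_j|=n$, optional stopping gives
\[
 \E N_j\geq\max\{\pi n^2,\ (1-\pi)(n^2-n)\}\geq n^2/3 .
\]
By \eqref{eq:sequential}, $c_*\geq n^3\cdot(n^2/3)\cdot\delta/16=n/48$.
\end{proof}

Some restriction on the statistics is thus needed in Theorem~\ref{thm:main}. For an unrestricted family, the theorem still gives an upper bound: append a common worst and a common best outcome, evaluate $\cb$ on the enlarged simplex, and restrict the resulting loss to the original outcomes.

\section{Discussion}
For events and anchored statistics, the cost of sharing one bounded proper loss is determined, up to logarithms, by one pair of forecasts. If no loss serves a family well, then mixtures of two particular distributions already exhibit the obstruction, and one integral certifies it. If no such pair exists, the loss \eqref{eq:loss} serves every user. By Proposition~\ref{prop:sensitivity}, the same integral determines, up to logarithms, the least worst-case sensitivity to contamination that minimization of a bounded proper loss can achieve.

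The optimal power of the logarithm remains open. It is at least one, and at most five or six. We do not know whether the dependence on $K$ and $\tau_0$ is needed. The function $V$ is the limit of a recursion over the depth of a plan, but we give no method for evaluating it in time polynomial in $d$, and none for maximizing \eqref{eq:cbin}. Theorem~\ref{thm:mixtures} shows that a near-optimal method would have to go beyond choosing weights on thresholds. Finally, the guarantees concern population regret; estimation error and optimization through a link function require separate analyses.

\end{document}
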